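\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\bt}{\mathbf t}

\title{Asymptotic Rates of the Multi-View Linear Programming Bounds for
Locally Recoverable Codes with Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-view linear programming bounds of Kang, Xiong, Hsieh, and
Lai as the length \(n\) grows. For every fixed field size \(q\), locality
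\((r,\delta)\), and retained order \(s\), and for minimum distance \(o(n)\),
the optimum is \(q^{n\R_s+o(n)}\). The exponent \(\R_s\) is an integral
determined by a local program whose size does not depend on \(n\). The
integrand is an explicit rational function whenever an
\([r+\delta-1,r,\delta]_q\) code exists. In this regime, each added view
improves the bound exponentially. For \(\delta=2\) and \(r\ge2\), the
four-block optimum nevertheless exceeds the size of every linear code with
availability two by an exponential factor. For \(q=\delta=2\) and
\(r,s\ge2\), we also find the exact exponent on an explicit range of positive
relative distances. This range contains any given point of \((0,1/2)\) once
\(s\) is large. As an application, fix \(r\ge2\) and let \(\epsilon\to0\) with
\(a\epsilon^{r-1}\to\infty\). Then long binary codes, linear or not, with
locality \(r\), availability \(a\), and relative distance \((1-\epsilon)/2\)
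have rate at most \((1+o(1))\,\epsilon(\epsilon/a)^{1/r}\log_2(1/\epsilon)\).
This is smaller than the Delsarte bound and the Tamo--Barg--Frolov rate bound
by unbounded factors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a locally recoverable code (LRC), every symbol is determined by a few
others \cite{gopalan2012,prakash2012}. The code has locality \(r\) and
availability \(a\) if each symbol has \(a\) disjoint helper sets of size at
most \(r\) \cite{wangzhang2014,rawat2016}. Tamo, Barg, and Frolov
\cite{tbf2016} showed that the rate of such a code is at most
\begin{equation}
 \prod_{j=1}^a\frac{jr}{jr+1}=\int_0^1\bigl(1-(1-z)^r\bigr)^a\,dz,
\label{eq:tbf}
\end{equation}
which has order \(a^{-1/r}\) for fixed \(r\).

Kang, Xiong, Hsieh, and Lai \cite{multiview2026} introduced a hierarchy of
linear programs for codes whose repair views have local distance \(\delta\).
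Its member of order \(s\) follows a pair of codewords on a recovered
coordinate, on \(s\) of its helper sets, and on the rest of the word. Order
one is the three-block LP of \cite{threeblock2026}, and order two is the
four-block LP. The latter is sharp in the three certified examples of
\cite{multiview2026}, which have lengths seven and eight.

We ask how these optima grow with the length. The programs see the
neighborhood of a single coordinate, and centered counting identities are
their only means of expressing that all coordinates have such a neighborhood.
It is therefore unclear how much rate the identities can remove, or whether
an extra view matters for long codes.

The answer comes from reading the centered identities as a differential
equation. Give each codeword pair at distance \(\ell\) the weight \(z^\ell\).
The logarithmic derivative of the distance enumerator is then proportional to
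the probability of disagreement at the recovered coordinate. A program of
bounded size gives an upper bound \(p_s(z)\) for this probability, and
integration bounds the rate by
\[
 \R_s=\frac1{\ln q}\int_0^1p_s(z)\,\frac{dz}z .
\]
Conversely, we glue the local optimizers for different \(z\) into one
feasible point of the full LP.

We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For all fixed \(q,r,\delta,s\) and for \(d=o(n)\), the exponent of the
LP is exactly \(\R_s\) (Theorem~\ref{thm:exponent}). It decreases strictly
with \(s\), and the local program is solved in closed form when an MDS local
code exists.
\item For \(\delta=2\) and \(r,s\ge2\), we have \(\R_s>r/(r+s)\). Hence, for
such \(r\) and for \(d=o(n)\), long linear codes fall exponentially short of
the four-block bound.
\item For \(q=\delta=2\) and \(r,s\ge2\), we determine the exponent at
relative distance \(\Delta\) under either of two explicit conditions
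(Theorem~\ref{thm:distance}). The first covers an interval that tends to
\((0,1/2)\) as \(s\) grows. The second gives a new upper bound for binary
codes with large availability and relative distance near \(1/2\)
(Corollary~\ref{cor:codes}).
\end{enumerate}

Without locality, the corresponding question concerns Delsarte's LP. At
relative distance \((1-\epsilon)/2\), its binary exponent is
\((\frac12+o(1))\epsilon^2\log_2(1/\epsilon)\) \cite{mrrw1977,navon2005}.
Salmon \cite{salmon2026} recently found the exact binary exponent at every
distance. The locality-aware programs of
\cite{gruica2026,liweixiong2026,threeblock2026,multiview2026} have been
compared at small lengths, and we know of no earlier determination of their
exponents. Other asymptotic bounds for LRCs use shortening
\cite{cadambe2015,agarwal2018} or assume linear recovery \cite{roth2022}.
Arguments for locally correctable codes \cite{iceland2018,spanoids2018} give
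bounds that do not involve the distance. They may be stronger than
Corollary~\ref{cor:codes} when \(\epsilon\) tends to zero slowly.

Two of our tools have precedents. Bounding a logarithmic derivative by a local
program and integrating is the occupancy method of Davies, Jenssen, Perkins,
and Roberts \cite{davies2017}. Low-weight dual words have been used to improve
the first bound of \cite{mrrw1977} for linear LDPC codes
\cite{iceland2015,shangguan2026}. Lemma~\ref{lem:growth} plays that role here,
for arbitrary feasible points.

Section~\ref{sec:preliminaries} restates the LP in terms of functions, and
Section~\ref{sec:local} studies the local program.
Section~\ref{sec:sublinear} treats sublinear distance, and
Section~\ref{sec:distance} treats positive relative distance.
Section~\ref{sec:conclusion} records what remains open.

\section{Code class and preliminaries}
\label{sec:preliminaries}

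Fix a prime power \(q\) and integers \(r,s\ge1\) and \(\delta\ge2\). Put
\[
 m=r+\delta-2,\qquad u=1+sm,
\]
and assume \(n\ge u\) and \(d\ge\delta\). We write \(|x|\) for Hamming weight.

\begin{definition}[local-distance availability \cite{multiview2026}]
\label{def:availability}
A code \(\C\subseteq\F_q^n\) has \((r,\delta,a)\)-availability if each
coordinate \(i\) has \(a\) pairwise disjoint helper sets \(S\not\ni i\) such
that \(|S|\le m\) and the projection of \(\C\) on \(S\cup\{i\}\) has minimum
distance at least \(\delta\).
\end{definition}

Fix a nontrivial additive character \(\chi\) and put
\(\widehat F(\alpha)=\sum_xF(x)\chi(\alpha\cdot x)\). A real function \(F\) is
\emph{positive definite} if \(\widehat F\ge0\). Examples are indicators of
subspaces and the functions \(z^{|x|}\) with \(0\le z\le1\). The property is
preserved by products, by restriction to a subspace, by summing out
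coordinates, and by extension by zero to a larger space. It implies
\(F(-x)=F(x)\) and \(|F|\le F(0)\).

A \emph{type} is a tuple \(\bt=(t_1,\ldots,t_s)\) with
\(\delta\le t_h\le m+1\). For each type, partition the \(n\) coordinates into
blocks \(\{0\},S_1,\ldots,S_s,O\) with \(|S_h|=t_h-1\). A \emph{cell} consists
of all words with prescribed weights on the blocks. A \emph{feasible point} is
a family of functions \(F_\bt\) on \(\F_q^n\) with the properties below, where
\(F=\sum_\bt F_\bt\) and \(A_\ell=\sum_{|x|=\ell}F(x)\).
\begin{enumerate}[label=(F\arabic*)]
\item Each \(F_\bt\) is nonnegative and positive definite.
\item \(F_\bt(x)=0\) if \(1\le|x_0|+|x_{S_h}|<\delta\) for some \(h\).
\item \(\sum_{|x|=\ell,\ x_0\ne0}F(x)=(\ell/n)A_\ell\) for every \(\ell\).
\item \(A_0=1\), and \(A_\ell=0\) for \(1\le\ell<d\).
\end{enumerate}
Put \(A(z)=\sum_\ell A_\ell z^\ell\). Let \(U_s(n,d)\) be the maximum of the
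objective \(M=A(1)\).

\begin{lemma}[function form of the LP]
\label{lem:form}
The number \(U_s(n,d)\) is the optimum of the order-\(s\) LP of
\cite[Remark~2.2 and Section~3]{multiview2026}. In particular, it bounds the
size of every code with distance at least \(d\) and
\((r,\delta,a)\)-availability, \(a\ge s\).
\end{lemma}

\begin{proof}
The variables of that LP are the sums of \(F_\bt\) over cells, and its
product-Krawtchouk transforms are the sums of \(\widehat F_\bt\) over cells.
In the other direction, spread each variable uniformly over its cell. Then
\(\widehat F_\bt\) is also constant on cells. Under this correspondence,
(F1)--(F4) are the positivity, support, and centered constraints. The Delsarte
inequalities follow from \(\widehat F\ge0\).

It remains to show that the collision rows are redundant. They state that
\[
 q^{|E|-\delta+1}\sum_{x_E=0}F_\bt(x)\ge\widehat F_\bt(0),
\]
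where \(E\) is a view \(\{0\}\cup S_h\) or a union of at least two helper
sets. In both cases (F2) gives \(F_\bt(x)=0\) for \(1\le|x_E|<\delta\). Take
\(E'\subseteq E\) of size \(|E|-\delta+1\). Then
\[
 \sum_{x_E=0}F_\bt(x)=\sum_{x_{E'}=0}F_\bt(x)
 =q^{-|E'|}\sum_{\operatorname{supp}\alpha\subseteq E'}\widehat F_\bt(\alpha)
 \ge q^{-|E'|}\widehat F_\bt(0).\qedhere
\]
\end{proof}

Our constructions use only the \emph{full type} \((m+1,\ldots,m+1)\). They
obtain (F4) by trading low-weight words for mass at the origin.

\begin{lemma}[truncation]
\label{lem:truncation}
Let \(F\ne0\) be a function of full type that satisfies \textup{(F1)},
\textup{(F2)}, and, for \(\ell\ge d\), \textup{(F3)}. Put
\(T=F\cdot\1_{\{|x|<d\}}\). If \(C>0\) and \(\widehat T\le\widehat F+C\), then
\(\1_{\{0\}}+(F-T)/C\) is feasible. The choice \(C=\widehat T(0)\) is always
allowed and gives objective \(\widehat F(0)/\widehat T(0)\).
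\end{lemma}

\begin{proof}
The new transform is \(1+(\widehat F-\widehat T)/C\ge0\), and the other
conditions are immediate. Since \(T\ge0\), we have
\(\widehat T\le\widehat T(0)\).
\end{proof}

\section{The local linear program}
\label{sec:local}

Let \(\mathcal P_s\) be the cone of positive definite functions
\(f(x_0,v_1,\ldots,v_s)\) on \(\F_q\times(\F_q^m)^s\) that vanish whenever
\(1\le|x_0|+|v_h|<\delta\) for some \(h\). Let \(\mathcal K_s\) consist of its
nonnegative members. Functions with shorter helper blocks are placed in these
cones by extension by zero. With \(v=(v_1,\ldots,v_s)\), put
\[
 f_0(z)=\sum_vf(0,v)z^{|v|},\qquad
 f_1(z)=\frac1{q-1}\sum_{x_0\ne0}\sum_vf(x_0,v)z^{|v|}.
\]
For \(0\le z\le1\), define
\begin{equation}
 \rho_s(z)=\max_{0\ne f\in\mathcal K_s}\frac{f_1(z)}{f_0(z)},\qquad
 p_s(z)=\frac{(q-1)z\rho_s(z)}{1+(q-1)z\rho_s(z)},\qquad
 \phi_s(z)=\frac1{\ln q}\int_0^zp_s(t)\,\frac{dt}t,
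\label{eq:local}
\end{equation}
and let \(\R_s=\phi_s(1)\).

The functions in \(\mathcal K_s\) with value one at the origin form a compact
set on which \(f_0\ge1\). Hence \(\rho_s\) is continuous. Multiplying \(f\) by
\((z'/z)^{|v|}\) shows that \(\rho_s(z')\le\rho_s(z)\) for \(z'\le z\). The
indicator \(f^{\mathrm{rep}}\) of the repetition code has \(f_0=1\) and
\(f_1=z^{u-1}\), so \(\rho_s(z)\ge z^{u-1}\).

Let \(J\subseteq[m]\) contain each element independently with probability
\(1-z\), and put
\begin{equation}
 \gamma(z)=\frac{\E[q^{r-1-|J|};\,|J|<r]}
 {\E[q^{r-1-|J|};\,|J|<r]+\Pr(|J|\ge r)}.
\label{eq:gamma}
\end{equation}
Then \(\gamma(0)=0\), \(\gamma(1)=1\), and \(0<\gamma<1\) in between. For
\(\delta=2\), the binomial theorem gives
\begin{equation}
 \frac{1-\gamma(z)}{1+(q-1)\gamma(z)}=\Bigl(\frac{1-z}{1+(q-1)z}\Bigr)^r.
\label{eq:parity}
\end{equation}

\begin{theorem}[effect of one view]
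\label{thm:local}
We have \(\rho_s\le\gamma\rho_{s-1}\), where \(\rho_0=1\). Moreover,
\(f_1\le\gamma^sf_0\) on \([0,1]\) for every \(f\in\mathcal P_s\). If a linear
\([r+\delta-1,r,\delta]_q\) code exists, and in particular if \(\delta=2\),
then \(\rho_s=\gamma^s\).
\end{theorem}

\begin{proof}
Fix \(z\). For \(s=0\), positive definiteness gives \(f_1\le f_0\). For
\(s\ge1\), let \(f^J\) be the sum of \(f\) over all \(v_s\) that vanish on
\(J\). Then \(f^J\in\mathcal P_{s-1}\), and \(f^J\in\mathcal K_{s-1}\) if
\(f\in\mathcal K_s\). Since \(v_s\) vanishes on \(J\) with probability
\(z^{|v_s|}\), we have \(f_b=\E f_b^J\) for \(b=0,1\). If \(|J|\ge r\), then
\(|v_s|\le\delta-2\), so \(f_1^J=0\). Both inequalities therefore follow, the
second by induction, once we prove
\begin{equation}
 \E[f_0^J;\,|J|<r]\le\gamma\,\E f_0^J.
\label{eq:oneview}
\end{equation}

Define
\[
 g(v_s)=\sum_{v_1,\ldots,v_{s-1}}f(0,v)\,z^{|v_1|+\cdots+|v_{s-1}|}.
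\]
This function is positive definite and vanishes at weights
\(1,\ldots,\delta-1\). Thus \(f_0^J=g(0)\) for \(|J|\ge r-1\). Also
\(q^{|J|}f_0^J=\sum_{\operatorname{supp}\alpha\subseteq J}\widehat g(\alpha)\)
is nondecreasing in \(J\). Consequently
\[
 f_0^J\le q^{r-1-|J|}g(0)\quad(|J|<r),\qquad f_0^J=g(0)\quad(|J|\ge r),
\]
which gives \eqref{eq:oneview}.

Now let \(\mathcal L\) be an MDS code as in the statement. For \(|J|<r\),
exactly \(q^{r-1-|J|}\) of its words have a given \(x_0\) and vanish on \(J\).
For \(|J|\ge r\), only the zero word vanishes on \(J\). So \(\1_{\mathcal L}\)
has ratio \(\gamma\), and
\(\prod_h\1_{\mathcal L}(x_0,v_h)\in\mathcal K_s\) has ratio \(\gamma^s\).
\end{proof}

\section{The exact exponent at sublinear distance}
\label{sec:sublinear}

\subsection{The differential inequality}

\begin{proposition}[finite-length bound]
\label{prop:upper}
Every feasible point satisfies
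\begin{equation}
 A(z')\le A(z)\,q^{n(\phi_s(z')-\phi_s(z))},\qquad0\le z\le z'\le1.
\label{eq:growthA}
\end{equation}
Whenever \(np_s(z)<d\), we have
\begin{equation}
 U_s(n,d)\le\frac d{d-np_s(z)}\,q^{n(\R_s-\phi_s(z))}.
\label{eq:finite}
\end{equation}
In particular, \(U_s(n,d)\le q^{n\R_s}\).
\end{proposition}

\begin{proof}
For fixed \(z\), the function
\(f=\sum_\bt\sum_{x_O}F_\bt(\,\cdot\,,x_O)z^{|x_O|}\) lies in
\(\mathcal K_s\). We have \(A(z)=f_0(z)+(q-1)zf_1(z)\), and (F3) gives
\(zA'(z)=n(q-1)zf_1(z)\). Hence \(zA'(z)\le np_s(z)A(z)\), and integration
proves \eqref{eq:growthA}. By (F4), \(zA'(z)\ge d(A(z)-1)\). Thus
\(A(z)\le d/(d-np_s(z))\), which gives \eqref{eq:finite}.
\end{proof}

\subsection{Gluing the local optimizers}

\begin{theorem}[exact exponent]
\label{thm:exponent}
For fixed \(q,r,\delta,s\) and \(d=o(n)\),
\[
 \lim_{n\to\infty}\frac1n\log_qU_s(n,d)=\R_s.
\]
Feasible points of full type attain this exponent.
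\end{theorem}

\begin{proof}
Only the lower bound remains. We combine local functions with full subspaces
on \(O\) so that the recovered coordinate is nonzero too often. We then cancel
the excess exactly.

\emph{The defect.} Use the variable \(y=1+(q-1)z\), in which \(\F_q^k\) has
weight enumerator \(y^k\). For a function \(G\) on \(\F_q^n\), put
\[
 \mathcal DG=\frac n{q-1}\sum_{x_0\ne0}G(x)z^{|x|-1}
 -\frac{\partial}{\partial y}\sum_xG(x)z^{|x|}.
\]
Condition (F3) at weight \(\ell\ge1\) says that the coefficient of
\(z^{\ell-1}\) in \(\mathcal DG\) vanishes. For \(f\in\mathcal K_s\), regard
\(f_0\) and \(f_1\) as polynomials in \(y\), and put
\[
 P_{f,\kappa}(y)=yf_1-\kappa\bigl(f_0+(y-1)f_1\bigr).
\]
This polynomial has degree at most \(u\). Let \(V_k\subseteq\F_q^O\) be a
coordinate subspace of dimension \(k\). Direct differentiation gives
\begin{equation}
 y\,\mathcal D(f\otimes\1_{V_k})
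 =n\sum_{j=0}^uy^{k+j}\,[y^j]P_{f,(k+j)/n},\qquad
 y\,\mathcal D(\1_{\{0\}}\otimes\1_{V_k})=-ky^k.
\label{eq:defect}
\end{equation}

\emph{A path of local functions.} The function
\(\kappa_s(y)=y\rho_s(z)/(1+(y-1)\rho_s(z))\) is an increasing homeomorphism
from \([1,q]\) to \([0,1]\). Let \(\psi_0\) be its inverse. Integration by
parts gives
\begin{equation}
 \R_s\ln q=\int_1^q\kappa_s(y)\,\frac{dy}y
 =\int_0^1\ln\frac q{\psi_0(\kappa)}\,d\kappa.
\label{eq:area}
\end{equation}

Fix a small \(\varepsilon>0\) and write
\(P_{f^{\mathrm{rep}},1-\varepsilon}=\sum_jc_jy^j\). The leading coefficient
is \(c_u=\varepsilon(q-1)^{1-u}>0\). We can therefore choose \(Y\ge q\) with
\begin{equation}
 \sum_{j=i}^uc_jY^{j-i}>0,\qquad1\le i\le u.
\label{eq:tails}
\end{equation}
Choose a continuous function \(\psi>\psi_0\) on \([0,1-\varepsilon]\) with
\(\psi=\psi_0+\varepsilon\) on \([0,1-2\varepsilon]\) and
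\(\psi(1-\varepsilon)=Y\).

For each \(\kappa\in[0,1-\varepsilon]\), some \(f\in\mathcal K_s\) with value
one at the origin has \(P_{f,\kappa}(\psi(\kappa))>0\). If
\(\psi(\kappa)\le q\), take an optimizer in \eqref{eq:local} and use
\(\kappa_s(\psi(\kappa))>\kappa\). If \(\psi(\kappa)\ge q\), take
\(f^{\mathrm{rep}}\), for which \(f_1\ge f_0\) when \(z\ge1\). The inequality
is open in \(\kappa\) and is preserved by convex combinations of functions. A
partition of unity now gives a continuous path \(f^{(\kappa)}\) of such
functions with
\begin{equation}
 P_{f^{(\kappa)},\kappa}(\psi(\kappa))>0,\qquad
 f^{(1-\varepsilon)}=f^{\mathrm{rep}}.
\label{eq:path}
\end{equation}

\emph{The feasible point.} Put \(k_1=\lfloor(1-\varepsilon)n\rfloor\) and
\[
 g_k=\prod_{i=1}^k\psi(i/n)^{-1},\qquad
 G=\sum_{k=0}^{k_1}g_k\,f^{(k/n)}\otimes\1_{V_k}.
\]
By \eqref{eq:defect}, \(y\,\mathcal DG=\sum_kD_ky^k\), where
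\[
 D_k=n\sum_{\substack{0\le j\le u\\0\le k-j\le k_1}}
 g_{k-j}\,[y^j]P_{f^{((k-j)/n)},\,k/n}.
\]
Uniformly for \(u\le k\le k_1\), we have \(g_{k-j}/g_k=\psi(k/n)^j+o(1)\).
Thus \(D_k/(ng_k)\) differs by \(o(1)\) from the positive continuous function
in \eqref{eq:path}, evaluated at \(k/n\). For \(k=k_1+i\) with
\(1\le i\le u\), the ratio \(D_k/(ng_{k_1})\) tends to the sum in
\eqref{eq:tails}. Hence, for large \(n\), we have \(D_k>0\) whenever
\(u\le k\le k_1+u\), and also \(k_1+u\le|O|\). The function
\[
 F=G+\sum_{k=u}^{k_1+u}\frac{D_k}k\,\1_{\{0\}}\otimes\1_{V_k}
\]
therefore satisfies (F1) and (F2). By \eqref{eq:defect}, \(\mathcal DF\) has
degree at most \(u-2\). So (F3) holds for all \(\ell\ge u\).

Apply Lemma~\ref{lem:truncation} with distance \(\max\{d,u\}\) and
\(C=\widehat T(0)\). Since \(g_k\le1\) and \(D_k=O(n)\), all values of \(F\)
are \(O(n^2)\). As \(d=o(n)\), this gives \(\widehat T(0)\le e^{o(n)}\). With
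\(k=\lfloor(1-2\varepsilon)n\rfloor\),
\[
 \widehat F(0)\ge g_kq^k=\exp\Bigl(n\int_0^{1-2\varepsilon}
 \ln\frac q{\psi_0(\kappa)+\varepsilon}\,d\kappa+o(n)\Bigr).
\]
Let \(\varepsilon\to0\) and use \eqref{eq:area}.
\end{proof}

\subsection{Strictness and comparison with other bounds}

\begin{corollary}
\label{cor:comparison}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all \(q,r,\delta\), we have \(\R_1>\R_2>\cdots\) and \(\R_s\to0\).
\item If a linear \([r+\delta-1,r,\delta]_q\) code exists, then
\[
 \R_s=\frac1{\ln q}\int_0^1\frac{(q-1)\gamma(z)^s}{1+(q-1)z\gamma(z)^s}\,dz,
 \qquad\R_1=\frac r{r+\delta-1}.
\]
\item As \(q\to\infty\), \(\R_s\to(1+s(r-1))/(1+s(r+\delta-2))\).
\item If \(\delta=2\) and \(r,s\ge2\), then \(\R_s>r/(r+s)\) for every \(q\).
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) and the integral in (ii) follow from Theorem~\ref{thm:local}. In an
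MDS code, every coordinate has ratio \(\gamma\). Its weight enumerator \(W\)
therefore satisfies \(zW'/W=(m+1)p_1\), and integration gives
\(r=(m+1)\R_1\).

For (iii), MDS codes exist for large \(q\), and
\(\R_s=\int_0^\infty p_s(q^{-v})\,dv\). For fixed \(0<v<1\), the numerator in
\eqref{eq:gamma} is asymptotic to \(q^{r-1-mv}\), and \(\Pr(|J|\ge r)\to1\).
Thus \(p_s(q^{-v})\) tends to one below the stated threshold and to zero above
it. The range \(v\ge1\) is negligible because \(p_s(q^{-v})\le q^{1-v}\).

For (iv), write \(\gamma(e^{-v})=e^{-g(v)}\), and define \(L(v)\) by
\((e^v-1)(e^{L(v)}-1)=q\). Equation \eqref{eq:parity} becomes
\(L(g(v))=rL(v)\), so \(g(v)<v\). The quantity
\[
 -\frac{d\ln L}{d\ln v}=\frac{v/(1-e^{-v})}{L/(1-e^{-L})}
\]
is strictly increasing in \(v\). Hence \(d\ln g/d\ln v>1\), and \(g(v)/v\) is
strictly increasing.

Let \(v_s(c)\) solve \(v+sg(v)=c\), and put \(\pi(c)=(q-1)/(e^c+q-1)\). Then
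\(\R_s=\int_0^\infty(v_s(c)/c)\,d\nu(c)\), where
\(d\nu=-c\,\pi'(c)\,dc/\ln q\) is a probability measure. Put \(x=v_1(c)/c\).
Since \(v_s<v_1\),
\[
 \frac c{v_s}=1+s\frac{g(v_s)}{v_s}<1+s\Bigl(\frac1x-1\Bigr),
 \qquad\text{so}\qquad\frac{v_s}c>\frac x{s-(s-1)x}.
\]
The last function is convex on \([0,1]\), and \(x\) has mean \(r/(r+1)\) by
(ii). Jensen's inequality finishes the proof.
\end{proof}

A linear code with locality \(r\) and availability two has rate at most
\(r/(r+2)\) \cite{prakash2014}. By (iv), for \(\delta=2\), \(r\ge2\), and
\(d=o(n)\), every such code is exponentially smaller than the four-block
optimum.

For \(\delta=2\), the integral in (ii) connects two known rate bounds. Its
formal limit as \(q\to1\) is \eqref{eq:tbf} with \(a=s\). Its limit as
\(q\to\infty\) is the rate bound implied by the distance bound of
\cite{wangzhang2014,rawat2016}. For \(q=r=2\) and \(s=2,3,4\), numerical
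integration gives \(\R_s\approx0.539,\,0.467,\,0.419\), whereas
\eqref{eq:tbf} gives \(0.533,\,0.457,\,0.406\). These decimals are not used in
any proof.

\section{Exact exponents at positive relative distance}
\label{sec:distance}

In this section \(q=\delta=2\) and \(r,s\ge2\). We drop the subscript from
\(\rho_s,p_s,\phi_s\). Logarithms are binary, \(H\) is the binary entropy
function, and \(\omega^\perp=\frac12-\sqrt{\omega(1-\omega)}\). By
\eqref{eq:parity}, \(\rho(\tanh v)=\tanh^s(rv)\). Define
\[
 \theta=\frac{1-z}{1+z},\qquad\lambda=\frac{1-\rho(z)}{1+\rho(z)},\qquad
 \Omega(z)=\frac{\theta\lambda}{1+\theta\lambda},\qquad
 \Xi(z)=\phi(z)-\tfrac12\log(1+z^2),
\]
and
\[
 I(\omega,z)=\omega\log\frac{2\omega}{1-z}
 +(1-\omega)\log\frac{2(1-\omega)}{1+z},\qquad
 \beta(\omega)=\min_{0\le z\le1}\bigl(\phi(z)+I(\omega,z)\bigr).
\]
The map \(\Omega\) is a decreasing bijection from \([0,1]\) to \([0,1/2]\).
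The derivative of \(\phi(z)+I(\omega,z)\) in \(z\) has the sign of
\(\omega-\Omega(z)\). The minimum is therefore attained where
\(\Omega(z)=\omega\), and
\begin{equation}
 \beta(0)=\R_s,\qquad\beta'(\Omega(z))=\log\lambda,\qquad
 (H+\beta)'(\Omega(z))=-\log\theta.
\label{eq:beta}
\end{equation}

With \(z=\tanh v\), the derivative
\(d\ln\rho/d\ln z=sr\sinh(2v)/\sinh(2rv)\) decreases strictly from \(s\) to
\(0\). Hence there is a point \(z^\circ\in(0,1)\) with \(\rho(z)<z\) on
\((0,z^\circ)\) and \(\rho(z)>z\) on \((z^\circ,1)\). Since \(\Xi'\) has the
sign of \(\rho(z)-z\), the function \(\Xi\) decreases strictly up to
\(z^\circ\) and increases strictly afterwards.

\begin{theorem}[exponent at relative distance \(\Delta\)]
\label{thm:distance}
Let \(q=\delta=2\), \(r,s\ge2\), and \(d/n\to\Delta\in(0,1/2)\). Define
\(\zeta\) by \(p(\zeta)=\Delta\), put \(\omega=\Omega(\zeta)\), and let
\[
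 \Ex_s(\Delta)=\R_s-\beta(\omega)
 =\frac1{\ln2}\int_\zeta^1\frac{\rho(z)\,dz}{1+z\rho(z)}-I(\omega,\zeta).
\]
Assume \(\rho(\zeta)<\zeta\). Then
\(\liminf\frac1n\log U_s(n,d)\ge\Ex_s(\Delta)\). The limit exists and equals
\(\Ex_s(\Delta)\) if, in addition, one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item some \(\tau\in(0,1)\) satisfies \(\phi(\tau)\ge\beta(\omega)\) and
\(\Xi(\tau)>\Xi(1)\);
\item \(2\Ex_s(\Delta)<H(\omega)+H(\omega^\perp)-1\).
\end{enumerate}
\end{theorem}

Locality limits how fast the spectrum of a feasible point can decay. Beyond
relative spectral degree \(\omega\), the minimum distance forces faster decay
unless the origin already dominates the spectrum. We first prepare the two
estimates needed for this comparison.

\subsection{Spectral growth and Krawtchouk estimates}

Let \(K_w\) be the binary Krawtchouk polynomial of length \(n\), and put
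\(k_w=K_w/\binom nw\). The average of \(\widehat F\) over words of weight
\(w\) is
\[
 b_w=\sum_\ell A_\ell k_w(\ell),\qquad b_0=M.
\]
Call a feasible point \emph{smooth} if
\(\widehat F_\bt(\alpha')\le2n\widehat F_\bt(\alpha)\) for all types and all
adjacent words \(\alpha,\alpha'\). Multiplication by \((1-1/n)^{|x|}\)
convolves each transform with Bernoulli noise of parameter \(1/(2n)\). It
turns any feasible point into a smooth one and loses at most a factor four in
the objective.

\begin{lemma}[spectral growth]
\label{lem:growth}
Fix \(\omega_1<1/2\). Uniformly over smooth feasible points and
\(0\le j\le w\le\omega_1n\),
\[
 b_w\ge b_j\,2^{n(\beta(w/n)-\beta(j/n))-o(n)}.
\]
\end{lemma}

\begin{proof}
Fix a type, let \(S\) be the union of its helper blocks, and fix
\(\alpha_O\). The function
\(f=\sum_{x_O}F_\bt(\,\cdot\,,x_O)(-1)^{\alpha_O\cdot x_O}\) lies in
\(\mathcal P_s\), and
\[
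 \sum_{\alpha_S}\widehat F_\bt(\alpha)\,\theta^{|\alpha_S|}
 =(1+\theta)^{|S|}\bigl(f_0(z)+(-1)^{\alpha_0}f_1(z)\bigr).
\]
Theorem~\ref{thm:local} gives \(f_0-f_1\ge\lambda(f_0+f_1)\). Therefore
\begin{equation}
 \sum_{\alpha_0,\alpha_S}\widehat F_\bt(\alpha)\,
 \theta^{\alpha_0+|\alpha_S|}\bigl(\alpha_0-\Omega(z)\bigr)\ge0.
\label{eq:duallocal}
\end{equation}

Fix \(0<\varepsilon<1/2-\omega_1\) and put
\(\pi_i=2^{-n(H+\beta)(i/n+\varepsilon)}\). For \(\eta=|\alpha_O|\le w\),
choose \(z\) with \(\Omega(z)=\eta/n+\varepsilon\). By \eqref{eq:beta},
\(\pi_{\eta+i}=(1+o(1))\pi_\eta\theta^i\) for \(0\le i\le u\), uniformly in
\(\eta\). Multiply \eqref{eq:duallocal} by \(\pi_\eta\) and sum. Since
\(\widehat F_\bt\ge0\), the errors can be absorbed, and for large \(n\) we get
\[
 \sum_\bt\sum_{\alpha:\,|\alpha_O|\le w}\widehat F_\bt(\alpha)\,\pi_{|\alpha|}
 \Bigl(\alpha_0-\frac{|\alpha|}n-\frac\varepsilon2\Bigr)\ge0.
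\]

By (F3), the average of \(F\) over permutations fixing coordinate \(0\)
depends only on the weight. The same then holds for its transform, so
\(\sum_{|\alpha|=i}\widehat F(\alpha)(\alpha_0-i/n)=0\). This is the spectral
splitting of \cite{threeblock2026,multiview2026}. The displayed sum contains
all words of weight at most \(w\) and none of weight above \(w+u\). Hence
\[
 \frac\varepsilon2\sum_{i\le w}\binom nib_i\pi_i
 \le\sum_{w<i\le w+u}\binom nib_i\pi_i
 \le n^{O(1)}\binom nwb_w\pi_w,
\]
where the last step uses smoothness. Keep the term \(i=j\), let
\(\varepsilon\to0\), and use the uniform continuity of \(H+\beta\).
\end{proof}

For \(0<\nu<1/2\) and \(0\le\xi<\nu^\perp\), the polynomial
\[
 Q(x)=(1-\xi)x^2-(1-2\nu)x+\xi
\]
has two roots \(0\le x_-<x_+<1\), and \(x_-\) increases strictly with \(\xi\).
Put \(\Lambda(\nu,\xi)=\xi\log x_++I(\nu,x_+)\). The root \(x_+\) is a critical
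point of \(\xi\log x+I(\nu,x)\), and \(\nu/(1-\nu)=Q(1)/Q(-1)\). It follows
that
\begin{equation}
 \partial_\xi\Lambda=\log x_+,\qquad
 \partial_\nu\Lambda=\log\frac{1-x_-}{1+x_-},\qquad\Lambda(\nu,0)=0.
\label{eq:Lambda}
\end{equation}
For \((\nu,\xi)=(\Omega(z),p(z))\), the roots of \(Q\) are \(z\) and
\(\rho(z)\). Thus, for \(0<z<z^\circ\), this pair satisfies
\begin{equation}
 \xi<\nu^\perp,\qquad x_+=z,\qquad\partial_\nu\Lambda(\nu,\xi)=\beta'(\nu).
\label{eq:roots}
\end{equation}
The next estimates are standard; see \cite{mrrw1977,kalai1995} for (iii).

\begin{lemma}[Krawtchouk estimates]
\label{lem:kraw}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(k_w(n-\ell)=(-1)^wk_w(\ell)\) and
\(\binom nw\binom n\ell k_w(\ell)^2\le2^n\).
\item For \(0<z<1\) and \(\ell\le n/2\),
\[
 |k_w(\ell)|\le(n+1)\,2^{nI(w/n,z)}\max_{z\le t\le1}
 t^\ell\Bigl(\frac{1+z^2}{1+t^2}\Bigr)^{n/2}.
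\]
\item Uniformly for \((w/n,\ell/n)\) in a compact subset of
\(\{0<\nu<1/2,\ 0\le\xi<\nu^\perp\}\), we have
\(k_w(\ell)=2^{n\Lambda(w/n,\ell/n)+o(n)}\). In particular, these values are
positive for large \(n\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from symmetry and orthogonality.

For (ii), apply Cauchy's estimate to
\(\sum_wK_w(\ell)X^w=(1-X)^\ell(1+X)^{n-\ell}\) on the circle \(|X|=\theta\).
There \(t=|1-X|/|1+X|\) is at least \(z\), and
\(|1+X|^2(1+t^2)=(1+\theta)^2(1+z^2)\). Values \(t>1\) do not increase the
maximum, because \(\ell\le n/2\). Finally,
\(\binom nw\theta^w(1+\theta)^{-n}\ge2^{-nI(w/n,z)}/(n+1)\).

For (iii), the ratios \(R_\ell=k_w(\ell+1)/k_w(\ell)\) satisfy
\[
 R_0=1-2w/n,\qquad(n-\ell)R_\ell=n-2w-\ell/R_{\ell-1}.
\]
The \(\ell\)th step has the fixed point \(x_+(w/n,\ell/n)\), with derivative
\(x_-/x_+\) bounded away from one. This fixed point starts at \(R_0\) and
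moves by \(O(1/n)\) per step. By induction, \(R_\ell=x_++O(1/n)\). Multiply
the ratios and use \eqref{eq:Lambda}.
\end{proof}

\subsection{Proof of the distance formula}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:distance}]
Theorem~\ref{thm:exponent} gives a feasible point \(F\) of full type, with
distance two and objective \(M=2^{n\R_s-o(n)}\). We may take it smooth and
constant on cells. Up to a permutation of \(O\), two words of equal weight
differ in at most \(2u\) places. Lemma~\ref{lem:growth} with \(j=0\) therefore
gives
\begin{equation}
 \widehat F(\alpha)\ge2^{n\beta(|\alpha|/n)-o(n)},\qquad|\alpha|\le\omega n.
\label{eq:background}
\end{equation}

The function \(F'=(1+(-1)^{|x|})F\) satisfies (F1)--(F3), and
\(\widehat{F'}\ge\widehat F\). Put \(T=F'\cdot\1_{\{|x|<d\}}\) and \(N=n-u\).
Both \(\widehat{F'}\) and \(\widehat T\) are invariant under complementing
\(\alpha\). It thus suffices to consider \(\eta=|\alpha_O|\le N/2\). Let
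\(T_c\) be the mass of \(T\) on \(|x_O|=c\). With Krawtchouk polynomials of
length \(N\), and by \eqref{eq:growthA},
\[
 |\widehat T(\alpha)|\le\sum_{c<d}T_c|k_\eta(c)|,\qquad
 T_ct^c\le2t^{-u}2^{n\phi(t)}\quad(0<t\le1).
\]
Apply Lemma~\ref{lem:kraw}(ii) with \(z=\Omega^{-1}(\eta/N)\), moved into
\([1/n,1-1/n]\) if necessary. Then
\(\phi(z)+I(\eta/N,z)=\beta(\eta/N)+o(1)\). Since
\(\Delta<\zeta^2/(1+\zeta^2)\), for large \(n\) the maximum in that lemma is
attained at some \(t\in[z,\max\{z,\zeta\}]\).

Fix \(z_1\in(\zeta,z^\circ)\). If \(z\ge z_1\), then \(t=z\) and
\[
 T_cz^c\le(z/\zeta)^dT_c\zeta^c\le2^{n(\phi(z)-c_1)+o(n)},\qquad
 c_1=\frac1{\ln2}\int_\zeta^{z_1}(p(t)-\Delta)\frac{dt}t>0.
\]
By \eqref{eq:background}, \(|\widehat T(\alpha)|\le\widehat F(\alpha)/2\) for
large \(n\). This case includes \(\alpha=0\).

If \(z<z_1\), then \(\Xi(t)\le\Xi(z)\). Since \(\beta\) is decreasing,
\[
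 |\widehat T(\alpha)|\le2^{n\beta(\eta/N)+o(n)}
 \le2^{n\beta(\Omega(z_1))+o(n)}.
\]
Lemma~\ref{lem:truncation} thus applies to \(F'\) with
\(C=2^{n\beta(\Omega(z_1))+o(n)}\). The resulting objective is at least
\(M/(2C)\). Let \(z_1\to\zeta\).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:distance}]
Suppose that, along a subsequence, smooth feasible points have
\(M\ge2^{n(\Ex_s(\Delta)+\varepsilon)}\) with \(\varepsilon>0\). We pass to
further subsequences as needed. Take even \(w\) with \(w/n\to\omega\).
Lemma~\ref{lem:growth} gives
\begin{equation}
 b_w\ge M2^{-n\Ex_s(\Delta)-o(n)}\ge2^{\varepsilon n-o(n)}.
\label{eq:bw}
\end{equation}
Write
\[
 \Sigma_j(\xi)=\sum_{\xi n\le\ell\le(1-\xi)n}A_\ell|k_j(\ell)|.
\]
We claim that there are \(\xi_1\in(\Delta,\omega^\perp)\) and \(c>0\) such
that, for large \(n\),
\begin{equation}
 \Sigma_j(\xi_1)\le2^{-cn}b_w
 \quad\text{for all \(j/n\) in a fixed neighborhood of \(\omega\)}.
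\label{eq:middle}
\end{equation}

\emph{The claim under \textup{(b)}.} Lemma~\ref{lem:kraw}(i) gives
\(\Sigma_j(\xi_1)\le M2^{-n(H(j/n)+H(\xi_1)-1)/2+o(n)}\). Take \(\xi_1\) close
to \(\omega^\perp\) and use \eqref{eq:bw}.

\emph{The claim under \textup{(a)}.} Here \(\zeta\le\tau<z^\circ\), and
\begin{equation}
 \Xi(t)<\Xi(z)\qquad(z\le\tau,\ z<t\le1).
\label{eq:Xi}
\end{equation}
For \(0<\xi\le1/2\), let \(\sigma(\xi)=\min_{0<t\le1}(\phi(t)-\xi\log t)\).
This minimum is attained only where \(p(t)=\xi\). Put
\(\widetilde A_\ell=\max\{A_\ell,A_{n-\ell}\}\) and
\[
 \mu=\lim_{n\to\infty}\max_{d\le\ell\le n/2}
 \Bigl(\frac1n\log\widetilde A_\ell-\sigma(\ell/n)\Bigr).
\]

The MacWilliams expansions of \(A(t)\) and \(\sum_\ell A_\ell t^{n-\ell}\)
differ only by signs \((-1)^j\). Since \(b_j\ge0\), we have
\(\sum_\ell A_\ell t^{n-\ell}\le A(t)\) on \([0,1]\). In particular, weights
above \(n-d\) contribute at most \(\tau^{n-2d}A(\tau)\) to \(A(\tau)\). Also
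\(A(\tau)\ge2^{\varepsilon n}\), by \eqref{eq:growthA} and (a). Hence
\begin{equation}
 A(\tau)\le(2+o(1))\sum_{d\le\ell\le n/2}\widetilde A_\ell\tau^\ell,
\label{eq:Atau}
\end{equation}
and \(\mu\) is finite.

Choose \(x\in[\zeta,1]\) and indices \(\ell\le n/2\) with
\begin{equation}
 \ell/n\to p(x),\qquad\widetilde A_\ell=2^{n(\mu+\sigma(p(x)))+o(n)}.
\label{eq:peak}
\end{equation}
We may assume \(x\le\tau\). Indeed, if \(x>\tau\), then
\(A(x)\ge\widetilde A_\ell x^\ell\) and \eqref{eq:growthA} give
\(A(\tau)\ge2^{n(\mu+\phi(\tau))-o(n)}\). The largest term in
\eqref{eq:Atau} then satisfies \eqref{eq:peak} with \(\tau\) in place of
\(x\).

Let \(z\in[\zeta,\tau]\) and \(t\in[z,1]\). By \eqref{eq:Xi},
\[
 \sigma(\xi)+\xi\log t+\tfrac12\log\frac{1+z^2}{1+t^2}
 \le\phi(z)+\Xi(t)-\Xi(z)\le\phi(z).
\]
Equality throughout requires \(t=z\) and \(\xi=p(z)\). Now use
Lemma~\ref{lem:kraw}(i),(ii) and compactness. For each
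\(\xi\in(p(z),1/2)\), there is \(c_2>0\) such that
\begin{equation}
 \Sigma_j(\xi)\le2^{n(\mu+\beta(\Omega(z))-c_2)}
 \quad\text{for large \(n\) and \(j/n\) near \(\Omega(z)\)}.
\label{eq:middlemu}
\end{equation}

Apply this with \(z=x\), with \(p(x)<\xi<\Omega(x)^\perp\), and with even
\(j\le w\) such that \(j/n\to\Omega(x)\). By Lemma~\ref{lem:kraw}(i),(iii),
the terms of \(b_j\) outside \(\Sigma_j(\xi)\) are nonnegative. By
\eqref{eq:roots} and \eqref{eq:peak}, one of them equals
\(2^{n(\mu+\beta(\Omega(x)))+o(n)}\). So \(b_j\) is at least of this
exponential order, and Lemma~\ref{lem:growth} gives
\(b_w\ge2^{n(\mu+\beta(\omega))-o(n)}\). Now \eqref{eq:middlemu} with
\(z=\zeta\) proves \eqref{eq:middle}.

\emph{The contradiction.} Choose \(\omega'\in(\omega,1/2)\) inside the
neighborhood in \eqref{eq:middle}, with
\[
 \xi_1<(\omega')^\perp,\qquad
 \beta(\omega)-\beta(\omega')<\min\{c,\varepsilon\}.
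\]
Take odd \(w'\) with \(w'/n\to\omega'\). Each \(\nu\in(\omega,\omega']\)
equals \(\Omega(z)\) for some \(z<\zeta\), and then \(p(z)<\Delta\). By
\eqref{eq:Lambda} and \eqref{eq:roots},
\(\partial_\nu\Lambda(\nu,\xi)<\beta'(\nu)\) for \(\Delta\le\xi\le\xi_1\).
Integrating in \(\nu\), we find \(c'>0\) such that
\[
 k_{w'}(\ell)\le\Gamma k_w(\ell)\quad(d\le\ell<\xi_1n),\qquad
 \Gamma=2^{n(\beta(\omega')-\beta(\omega)-c')}\le1.
\]
The same inequality holds for \(\ell>(1-\xi_1)n\), where
\(k_{w'}(\ell)<0<k_w(\ell)\). Summing against \(A_\ell\) gives
\[
 b_{w'}\le\Gamma b_w+1+\Sigma_{w'}(\xi_1)+\Sigma_w(\xi_1).
\]
On the other hand, Lemma~\ref{lem:growth} gives
\(b_{w'}\ge b_w2^{n(\beta(\omega')-\beta(\omega))-o(n)}\). By \eqref{eq:bw}
and \eqref{eq:middle}, each of the four terms on the right is then
\(o(b_{w'})\), which is impossible.
\end{proof}

\begin{remark}[ordinary availability]
\label{rem:ordinary}
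The upper bound uses (F2) only through the inequality \(f_1\le\gamma^sf_0\).
For \(q=\delta=2\), this inequality holds for every positive definite \(f\)
such that \(f(1,v)=0\) whenever some \(v_h=0\). To see this, put
\(g(v)=z^{|v|}-(1-\gamma)(1+z)^r\1_{\{0\}}(v)\) on \(\F_2^r\). Then
\(f_1(z)=\sum_vf(1,v)\prod_hg(v_h)\). Since \((1-\gamma)/(1+\gamma)=\theta^r\),
\[
 |\widehat g(\alpha)|=(1+z)^r\bigl|\theta^{|\alpha|}-1+\gamma\bigr|
 \le\gamma(1+z)^r\theta^{|\alpha|}.
\]
Parseval's identity and
\(|\widehat{f(1,\cdot)}|\le\widehat{f(0,\cdot)}\) give the inequality. The
upper bound therefore also applies to binary codes in which each symbol is
merely a function of each of \(s\) disjoint sets of at most \(r\) other
symbols.
\end{remark}

\subsection{The range of the formula and a bound for codes}

\begin{corollary}
\label{cor:range}
Let \(q=\delta=2\), fix \(r\ge2\), and let \(d/n\to\Delta\).
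\begin{enumerate}[label=\textup{(\roman*)}]
\item For each \(s\ge2\), as \(\Delta\to0\), the lower and upper limits of
\(\frac1n\log U_s(n,d)\) both equal
\[
 \R_s-\frac\Delta{(s+1)\ln2}+o(\Delta).
\]
\item If \(\R_s<1/2\), the exponent equals \(\Ex_s(\Delta)\) on a nonempty
interval \((0,\Delta_s)\). One may take \(\Delta_s\to1/2\) as \(s\to\infty\).
\end{enumerate}
\end{corollary}

\begin{proof}
For small \(\Delta\), Theorem~\ref{thm:distance} and \eqref{eq:finite} place
both limits between \(\R_s-\phi(\zeta)-I(\omega,\zeta)\) and
\(\R_s-\phi(\zeta)\). Since \(p(z)\sim r^sz^{s+1}\), we have
\(\phi(\zeta)\sim\Delta/((s+1)\ln2)\). Also
\(\omega=(1-\zeta)/2+O(\zeta^s)\), so
\(I(\omega,\zeta)=O(\zeta^{2s})=o(\Delta)\). This proves (i).

Condition (a) implies \(\rho(\zeta)<\zeta\), and it persists when \(\Delta\)
decreases. If \(\R_s<1/2\), then \(\Xi(0)>\Xi(1)\), so (a) holds for small
\(\Delta\).

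Now fix \(\Delta\), let \(s\to\infty\), and take \(\tau=1-2\omega\). Then
\(I(\omega,\tau)=0\), so \(\beta(\omega)\le\phi(\tau)\). In the scale
\(z=1-2vs^{-1/r}\), we have \(\rho(z)\to e^{-2v^r}\) locally uniformly. Hence
\(s^{1/r}(1-\zeta)\) has a positive finite limit, and \(s^{1/r}\omega\) tends
to some \(v_0>0\). Therefore
\[
 s^{1/r}\bigl(\Xi(1)-\Xi(\tau)\bigr)\longrightarrow
 \frac2{\ln2}\int_0^{v_0}\Bigl(\frac1{1+e^{2v^r}}-\frac12\Bigr)dv<0,
\]
and (a) holds for large \(s\).
\end{proof}

\begin{corollary}[large availability and large distance]
\label{cor:codes}
Fix \(r\ge2\), and let \(\epsilon\to0\) with \(a\epsilon^{r-1}\to\infty\).
Consider binary codes, not necessarily linear, with locality \(r\),
availability \(a\), and relative distance at least \((1-\epsilon)/2\). Their
asymptotic rate, with \(n\to\infty\) taken first, is at most
\[
 \Ex_a\Bigl(\frac{1-\epsilon}2\Bigr)
 =(1+o(1))\,\epsilon\Bigl(\frac\epsilon a\Bigr)^{1/r}\log\frac1\epsilon.
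\]
The left side is the exact exponent of the order-\(a\) LP with \(\delta=2\).
\end{corollary}

\begin{proof}
Take \(s=a\), and evaluate \(\theta\) and \(\lambda\) at \(\zeta\). Then
\[
 \epsilon=\frac{\theta+\lambda}{1+\theta\lambda},\qquad
 \lambda=\tanh(a\operatorname{artanh}\theta^r).
\]
Thus \(\theta,\lambda\le\epsilon\) and \(\lambda\sim a\theta^r\). Since
\((\epsilon/a)^{1/r}=o(\epsilon)\), it follows that
\[
 \lambda\sim\epsilon,\qquad\theta\sim(\epsilon/a)^{1/r},\qquad
 \omega\sim\theta\lambda.
\]
In particular, \(\theta<\lambda\), which means \(\rho(\zeta)<\zeta\).

Uniformly for \(0<\nu\le\omega\), the value of \(\lambda\) at
\(\Omega^{-1}(\nu)\) is \((1+o(1))\epsilon(\nu/\omega)^{r/(r+1)}\).
Integrating \eqref{eq:beta} gives \(\Ex_a=\omega(\log(1/\lambda)+O(1))\). On
the other hand,
\[
 H(\omega)+H(\omega^\perp)-1=\omega\Bigl(\log\frac1{\theta\lambda}+O(1)\Bigr).
\]
As \(\lambda/\theta\to\infty\), condition (b) holds eventually. Apply
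Theorem~\ref{thm:distance} and Remark~\ref{rem:ordinary}.
\end{proof}

The ratio of this bound to the Delsarte exponent is
\((2+o(1))(a\epsilon^{r-1})^{-1/r}\). Its ratio to \eqref{eq:tbf} is
\(O(\epsilon^{1+1/r}\log(1/\epsilon))\). Both tend to zero. For example, take
\(r=2\) and \(\epsilon=a^{-1/2}\). The bound then has order
\(a^{-5/4}\log a\), against \(a^{-1}\log a\) for Delsarte's LP and
\(a^{-1/2}\) for \eqref{eq:tbf}.

\section{Conclusion}
\label{sec:conclusion}

At sublinear distance, one differential inequality accounts for the whole
exponent of the multi-view LP. Each view lowers that exponent, although the
four-block bound is not asymptotically sharp for linear codes with
\(\delta=2\) and \(r\ge2\). For binary codes with large availability and
relative distance near \(1/2\), the hierarchy gives more than either
Delsarte's LP or the rate bound \eqref{eq:tbf}.

At positive relative distance, our answer is partial. We have not determined
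the exponent for \(q>2\), for \(\delta>2\), or outside the conditions of
Theorem~\ref{thm:distance}. In particular, condition (a) never holds for the
binary four-block LP, and near \(\Delta=0\) we know its exponent only to first
order. It would be interesting to see whether the potential-theoretic method
of \cite{salmon2026}, combined with Lemma~\ref{lem:growth}, covers the
remaining binary range.

\end{document}
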